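\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\Lv}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Contextual Pricing for Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual pricing, a seller posts prices for items with adversarial features and sees only whether a buyer with a hidden linear valuation accepts them. Liu, Paes Leme and Schneider obtained regret $O(d\log\log T+d\log d)$ for features in the unit ball of $\R^d$.

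We replace the dimension in this bound by the spectrum of the features. For every ellipsoid of features, every horizon and every cost $\Lambda\ge0$ of a lost sale, we determine the minimax regret up to a universal constant and attain it in polynomial time. For pricing, the ellipsoid need not be known: one algorithm meets the bound of every ellipsoid that contains the observed features.

On the unit ball, the result gives a single sequence of prices with total error $O(\sqrt d)$ and $O(d\log\log T)$ lost sales, and neither bound can be improved. It also shows that doubly logarithmic regret is fragile. Extra features that change each value by at most $1/T$ can raise the optimal regret from $\Theta(\log\log T)$ to $\Theta(\log T/\log\log T)$.
\end{abstract}

\section{Introduction}

\emph{Contextual search} is a game between a learner and an adversary who holds a vector $v$ in the Euclidean unit ball $\B\subseteq\R^d$. In each of $T$ rounds the adversary shows a context $x_t$, and the learner names a guess $y_t$ for the value $u_t=\ip{v}{x_t}$. The learner is told only whether $y_t\le u_t$. Its \emph{regret} is the sum of its losses.

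In \emph{contextual pricing}, $x_t$ describes an item, $y_t$ is its price, and the loss is the forgone revenue $u_t-y_t\one\{y_t\le u_t\}$. In \emph{symmetric contextual search} the loss is $|y_t-u_t|$. For contexts in $\B$, Liu, Paes Leme and Schneider \cite{LPS} gave two algorithms, with regret $O(d\log\log T+d\log d)$ for the first loss and $O(d\log d)$ for the second. The second bound has since been lowered to the optimal $O(\sqrt d)$ \cite{CFG,Sak}. To our knowledge, the first is still the best published bound for pricing.

We study both problems through the \emph{penalized loss}
$$\ell_\Lambda(y,u)=|y-u|+\Lambda\cdot\one\{y>u\},\qquad\Lambda\ge0.$$
A guess with $y>u$ is an \emph{overshoot}, or in pricing terms a lost sale. The symmetric loss is $\ell_0$. The pricing loss is at most $\ell_\Lambda$ whenever values are at most $\Lambda$, so it is at most $\ell_1$ in the setting of \cite{LPS}.

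\paragraph{Optimal regret for every ellipsoid and penalty}
A bound in terms of $d$ charges the same for each feature, however little that feature can affect the value. Suppose instead that the contexts lie in a centered ellipsoid $\El$ with semi-axes $a_1\ge\dots\ge a_d\ge0$, where $a_1>0$. Put $a_i=0$ for $i>d$ and define
$$S=\Big(\sum_{i\le T}a_i^2\Big)^{1/2},\qquad g_n=(a_1\cdots a_n)^{1/n},\qquad N=\max\{1\le n\le T:\ Tg_n\ge\Lambda n^{3/2}\},$$
with $N=0$ if there is no such $n$ or if $\Lambda=0$. We show that the minimax regret for $\ell_\Lambda$ is within a universal constant factor of
\begin{equation}\label{eq:psi}
\Psi(\El,\Lambda,T)=S+\min\{\Lambda,Ta_1\}+\Lambda\sum_{i=1}^N\gamma_i,
\qquad
\gamma_i=\log\left(2+\frac{\log(T/N)}{\log(2+\Lambda\sqrt N/a_i)}\right).
\end{equation}
We assume no regularity of the semi-axes and no relation between $d$, $T$ and $\Lambda$. Informally, $N$ counts the directions that are worth an overshoot, and $\gamma_i$ is the number of overshoots that the $i$-th direction requires.

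\paragraph{Consequences for pricing}
When $a_1=a_2=1$, the minimax regret for the pricing loss itself is $\Theta(\Psi(\El,1,T))$. The table evaluates this in several cases. The last five rows take $d\ge T$, and the constants in the third may depend on $\alpha>0$.

\begin{center}
\begin{tabular}{ll}
\hline
Semi-axes $a_i$ for $i\ge3$ & Order of the minimax pricing regret\\
\hline
$1$, with $T\le d^{3/2}$ & $T^{2/3}$\\
$1$, with $T\ge d^{3/2}$ & $d\log(2+\log T/\log d)$\\
$\Theta(i^{-\alpha})$ & $T^{2/(3+2\alpha)}$\\
$\Theta(2^{-i})$ & $\log T$\\
$\Theta(2^{-2^i})$ & $(\log\log T)^2$\\
$T^{-1}$ & $\log T/\log\log T$\\
$T^{-1.1}$ & $\log\log T$\\
\hline
\end{tabular}
\end{center}

The first two rows are the setting of \cite{LPS}, and they show that the term $d\log d$ is unnecessary. The last two rows show the effect of the geometric mean $g_n$. Features of size $1/T$ contribute at most $1$ to the total value of all $T$ items, yet they raise the regret almost to $\log T$. They do so by hiding the low-order digits of the large coordinates.

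A seller rarely knows the shape of future features, and for pricing this knowledge is not needed. We give one algorithm that uses only the assumptions of \cite{LPS}, namely $v,x_t\in\B$ and a known horizon. Its regret is $O(1+\Psi(\El,1,T))$ for every ellipsoid $\El$ that turns out to contain the contexts.

\paragraph{Both losses at once}
Varying $\Lambda$ trades accuracy against lost sales. On the unit ball, a penalty slightly below $1/\sqrt d$ gives one sequence of guesses with total error $O(\sqrt d)$ and $O(d\log\log T)$ overshoots. A single algorithm thus improves both of the bounds of \cite{LPS} quoted above. Its pricing regret is $O(\sqrt d+Vd\log\log T)$ when all values are at most $V$, and it does not need to know $V$.

\paragraph{Entropy potential}
We keep a log-concave distribution over candidate vectors at each of several scales. Progress at a scale is measured by the relative entropy of a narrow Gaussian centered at $v$ with respect to that distribution. In each round, the finest distribution that is concentrated along $x_t$ proposes a short interval. The next finer one picks a point of the interval by aiming at one of its own low quantiles.

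The interval need not contain $u_t$. To pay for this, we tilt the concentrated distribution in the direction of the feedback, which covers the error up to the length of the interval. The progress of the finer distribution covers the remaining error and the penalty. The narrow Gaussian occurs only in the analysis, so its covariance can be fitted to the contexts in hindsight. This is what makes it possible to adapt to an unknown ellipsoid.

\paragraph{Summary of main results}
\begin{itemize}
\item An algorithm with regret $O(\Psi(\El,\Lambda,T))$ for every ellipsoid, penalty and horizon (Section~\ref{sec:upper}). It has a randomized implementation that runs in time $\mathrm{poly}(d,T)$ (Section~\ref{sec:time}).
\item A matching lower bound for all parameters, valid for randomized learners (Section~\ref{sec:lower}).
\item A polynomial time pricing algorithm with regret $O(1+\Psi(\El,1,T))$ simultaneously for all ellipsoids $\El$ containing the contexts (Section~\ref{sec:adapt}).
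\end{itemize}

\paragraph{Related work}
Kleinberg and Leighton \cite{KL} proved that pricing without contexts has regret $\Theta(\log\log T)$, and the doubly exponential sequence of scales originates with them. With contexts, regret logarithmic in $T$ was obtained in \cite{CLP,LPV}, and Paes Leme and Schneider \cite{PS} reached $\mathrm{poly}(d)\log\log T$. The closest work is \cite{LPS}. From it we take the ideas of keeping one potential per scale and of pricing at a low quantile of the chosen scale. Log-concave densities with soft updates were brought to contextual search by Paes Leme, Podimata and Schneider \cite{PPS}.

For the symmetric loss on the ball, Cosson et al.\ \cite{CFG} obtain regret $O(\sqrt d)$ with $O(d^2)$ operations per round, which is much faster than our algorithm. Sakaue \cite{Sak} obtains this rate under noisy feedback. Started from a non-isotropic matrix, the potential of \cite{CFG} also gives the bound $O(S)$ for $T\ge d$. Our contribution therefore concerns $\Lambda>0$.

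Several tools come from other areas. Comparing a posterior with a Gaussian around the target follows Kakade and Ng \cite{KN}. Log-determinants serve as an effective dimension in kernel bandits \cite{SKKS}, and geometric means of semi-axes govern the entropy numbers of ellipsoids \cite{GKS}. Our lower bound uses the geometric mean decomposition of a matrix \cite{JHL}.

\section{Optimal Search with a Penalty}\label{sec:main}

In this section the learner knows $T$, $\Lambda$ and $\El$. After a rotation, and after dropping coordinates with $a_i=0$, we have $\El=\{x:\sum_ix_i^2/a_i^2\le1\}$. The feedback is $s_t=+1$ if $y_t\le u_t$ and $s_t=-1$ otherwise. We write $\Psi$ for the quantity in \eqref{eq:psi} and $\log_+$ for the positive part of the natural logarithm. All implicit constants are universal, and we have not optimized them. Multiplying $\Lambda$ and all the $a_i$ by a common factor multiplies both $\Psi$ and the minimax regret by that factor.

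Linear images of log-concave distributions are log-concave. We also use two standard facts \cite[Section 5]{LV07}. If $X$ is a real log-concave random variable with standard deviation $\varsigma>0$, then
\begin{equation}\label{eq:lc}
\text{its density is at most }1/\varsigma,\qquad\text{and}\qquad\Pr[|X-\E X|>b]\le e^{1-b/\varsigma}\quad\text{for }b\ge0.
\end{equation}

\subsection{The multiscale entropy potential}\label{sec:potential}

A \emph{level} has a resolution $z>0$, a quantile $\rho\in(0,1/4]$, a weight $c>0$ and a Gaussian prior $\pi$ on $\R^d$. Its \emph{threshold} $\sigma$ and \emph{margin} $w$ are
$$\sigma=64z/\rho^2,\qquad w=8\sigma\log(1/\rho).$$
Note that $7\sigma\le w\le512z/\rho^3$. The level keeps a log-concave distribution $\mu$, initially $\pi$. Given the context $x_t$, let $X=\ip{\theta}{x_t}$ with $\theta\sim\mu$. The level makes one of two reports.
\begin{itemize}
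\item It is \emph{sharp}. This requires that the standard deviation of $X$ be at most $\sigma$. The level supplies a number $\hat u$ with $|\hat u-\E_\mu X|\le\sigma$.
\item It is \emph{diffuse}. This requires that the standard deviation be at least $\sigma/2$. The level supplies a number $q$ with $\Pr_\mu[X<q]\in[\rho/2,\rho]$.
\end{itemize}
A valid report always exists, and any valid report may be used. The slack leaves room for sampling error.

There are two kinds of update. A \emph{tilt by $\eta$} multiplies the density of $\mu$ by $e^{\eta X}$. A \emph{cut in direction $s\in\{\pm1\}$} multiplies it by
$$\exp\left(-\frac{8}{\rho\sigma}\,\big(s(q-X)\big)_+\right).$$
Each update is followed by normalization, and each preserves log-concavity.

The algorithm uses levels $1,\dots,J$, whose parameters carry the index of the level. There is also a dummy level $0$ with no distribution. It is always sharp, with $\hat u_0=0$ and $w_0=2a_1$. For $1\le k\le J$ we require
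$$\text{(A)}\ \ c_k\log(1/\rho_k)\ge4\Lambda,\qquad\text{(B)}\ \ c_k\rho_k\ge16w_{k-1},\qquad\text{(C)}\ \ c_k\ge w_k.$$

\begin{algorithm}[H]
\caption{\sc Multiscale Entropy Potential}\label{alg:main}
\begin{algorithmic}
\State Set $\mu_k=\pi_k$ for $k=1,\dots,J$
\For{$t=1,\dots,T$}
\State Receive $x_t$ and let $k$ be the largest index of a sharp level
\State Let $q=q_{k+1}$ if $k<J$, and $q=-\infty$ if $k=J$
\State Guess the point $y_t$ of $[\hat u_k-w_k,\hat u_k+w_k]$ closest to $q$, and observe $s_t$
\If{$y_t=\hat u_k+s_tw_k$} \Comment{a \emph{miss}}
\State Tilt $\mu_k$ by $s_t/(2\sigma_k)$
\Else
\State If $k>0$, tilt $\mu_k$ by $s_t/c_k$
\State If $k<J$, cut $\mu_{k+1}$ in direction $s_t$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Level $0$ never misses, because $|u_t|<w_0$.

For the analysis, fix a complete run. A Gaussian $\nu=\mathcal N(v,\Sigma)$ with $\Sigma\succ0$ is a \emph{comparator} for a level if $x_t^\top\Sigma x_t\le z^2$ in every round in which the level takes part. The \emph{potential} of the level is the relative entropy $\KL(\nu\|\mu)$, which is nonnegative. If we multiply the density of $\mu$ by $e^{-\phi}$ and normalize, the potential changes by
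\begin{equation}\label{eq:change}
\E_\nu\phi+\log\E_\mu e^{-\phi}.
\end{equation}

\begin{lemma}\label{lem:cut}
Suppose a level is diffuse and $s(u_t-q)\ge0$. A cut in direction $s$ lowers its potential by at least $\rho/8$ if $s=+1$, and by at least $\frac12\log(1/\rho)$ if $s=-1$.
\end{lemma}

\begin{proof}
Let $b=\rho\sigma/8$ and $\phi=(s(q-X))_+/b$. The hypothesis gives $\phi\le|X-u_t|/b$, so $\E_\nu\phi\le z/b=\rho/8$. By \eqref{eq:lc}, the density of $X$ under $\mu$ is at most $2/\sigma$. Hence
$$\E_\mu e^{-\phi}\le\Pr_\mu[s(X-q)\ge0]+\frac{2b}{\sigma}=\Pr_\mu[s(X-q)\ge0]+\frac\rho4.$$
For $s=+1$ this is at most $1-\rho/4$, so \eqref{eq:change} is at most $-\rho/8$. For $s=-1$ it is at most $5\rho/4$, so \eqref{eq:change} is at most $\frac1{32}+\log\frac54-\log(1/\rho)\le-\frac12\log(1/\rho)$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Suppose a level satisfying {\rm(C)} is sharp, $|y-\hat u|\le w$, and $s(u_t-y)\ge0$ with $s\in\{\pm1\}$.
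\begin{enumerate}
\item[(a)] A tilt by $s/c$ lowers the potential by at least $(|u_t-y|-2w)/c$, an amount that may be negative.
\item[(b)] If $y=\hat u+sw$, a tilt by $s/(2\sigma)$ lowers it by at least $|u_t-y|/c+\log(1/\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $0<\eta\le1/(2\sigma)$. The tail bound in \eqref{eq:lc} gives
$$\E_\mu e^{\eta|X-\E_\mu X|}\le1+\int_0^\infty\eta e^{\eta b}e^{1-b/\sigma}\,db\le1+6\eta\sigma.$$
Thus $\log\E_\mu e^{s\eta(X-\hat u)}\le7\eta\sigma$. Apply \eqref{eq:change} with $\phi=-s\eta(X-\hat u)$. Since $\E_\nu X=u_t$, a tilt by $s\eta$ lowers the potential by at least
$$\eta\big(s(u_t-\hat u)-7\sigma\big)=\eta\big(|u_t-y|+s(y-\hat u)-7\sigma\big).$$
For (a), take $\eta=1/c$ and use $c\ge w\ge7\sigma$. For (b), take $\eta=1/(2\sigma)\ge1/c$ and use $(w-7\sigma)/(2\sigma)=4\log(1/\rho)-\frac72\ge\log(1/\rho)$.
\end{proof}

\begin{theorem}\label{thm:potential}
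Assume {\rm(A)--(C)}. On every run of Algorithm~\ref{alg:main}, and for all comparators $\nu_1,\dots,\nu_J$,
$$\sum_{t=1}^T\ell_\Lambda(y_t,u_t)\le2w_JT+\sum_{k=1}^Jc_k\KL(\nu_k\|\pi_k).$$
\end{theorem}

\begin{proof}
Let $\Phi=\sum_kc_k\KL(\nu_k\|\mu_k)\ge0$. It suffices to show that the loss of each round is at most $2w_J$ plus the decrease of $\Phi$. Let $k$ be the level chosen in the round.

In a miss, Lemma~\ref{lem:tilt}(b) shows that $\Phi$ falls by at least $|u_t-y_t|+c_k\log(1/\rho_k)$. By (A) this covers the loss.

Otherwise, the term of level $k$ falls by at least $|u_t-y_t|-2w_k$. For $k>0$ this is Lemma~\ref{lem:tilt}(a). For $k=0$ there is no such term, and the amount is nonpositive. If $k=J$, then $y_t=\hat u_J-w_J$. As the round is not a miss, $s_t=+1$, so there is no penalty and we are done.

Suppose then that $k<J$, so that level $k+1$ is diffuse. We claim that $s_t(u_t-q)\ge0$. This is clear if $y_t=q$. If $q<y_t$, then $y_t$ is the left endpoint of the interval, so $s_t=+1$ and $u_t\ge y_t>q$. The case $q>y_t$ is symmetric. By Lemma~\ref{lem:cut}, the term of level $k+1$ therefore falls by at least
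$$\tfrac18c_{k+1}\rho_{k+1}+\tfrac14c_{k+1}\log(1/\rho_{k+1})\cdot\one\{s_t=-1\}.$$
The first summand covers the remaining $2w_k$ by (B). The second covers the penalty by (A).
\end{proof}

\subsection{Penalized loss with $O(\Psi)$ regret}\label{sec:upper}

It remains to choose the levels. If $0\prec\Sigma\preceq P$, then
\begin{equation}\label{eq:gauss}
\KL\big(\mathcal N(v,\Sigma)\,\|\,\mathcal N(0,P)\big)\le\tfrac12v^\top P^{-1}v+\tfrac12\log\det(P\Sigma^{-1}).
\end{equation}
For a prior with covariance $P=\mathrm{diag}(p_i)$ we use $\Sigma=\mathrm{diag}(\min\{p_i,z^2/a_i^2\})$. It satisfies $x^\top\Sigma x\le z^2$ on all of $\El$, and
\begin{equation}\label{eq:diag}
\KL(\nu\|\pi)\le\sum_i\frac{v_i^2}{2p_i}+\sum_i\log_+\frac{a_i\sqrt{p_i}}{z}.
\end{equation}
Below, $C$ is a sufficiently large universal constant.

\paragraph{Coarse levels}
These handle the scales at which the error matters more than the penalty. Let $\beta_i=a_i^2/\Psi$. For each $z=a_1/2,a_1/4,\dots$ with $z\ge\max\{\Lambda,\Psi/T\}$, in this order, take a level with
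$$\rho=\tfrac14,\qquad c=Cz,\qquad\pi=\mathcal N(0,\mathrm{diag}(p_i)),\quad\sqrt{p_i}=\max\{z,\beta_i\}/a_i.$$
Each margin is $O(z)$, so (A)--(C) hold. The last coarse level, or level $0$ if there is none, has margin $O(\max\{\Lambda,\Psi/T\})$.

\begin{lemma}\label{lem:coarse}
The coarse levels contribute $O(\Psi)$ to $\sum_kc_k\KL(\nu_k\|\pi_k)$.
\end{lemma}

\begin{proof}
The resolutions form a geometric sequence of ratio $1/2$. For any $\beta>0$ we therefore have
$$\sum_z\frac{z}{\max\{z,\beta\}^2}\le\frac4\beta,\qquad\sum_zz\log_+\frac\beta z\le\sum_{z\le\beta}\sqrt{z\beta}\le4\beta.$$
If $i>T$, then $\beta_i\le S^2/(T\Psi)\le\Psi/T\le z$, so the logarithmic term of coordinate $i$ in \eqref{eq:diag} vanishes. The total contribution is at most
$$2C\sum_i\frac{v_i^2a_i^2}{\beta_i}+4C\sum_{i\le T}\beta_i=2C\Psi\|v\|^2+\frac{4CS^2}{\Psi}\le6C\Psi.\qedhere$$
\end{proof}

\paragraph{Fine levels}
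These handle the scales below the penalty, which we now normalize to $\Lambda=1$. Fix an integer $1\le n\le T$ and let $D=\log(T/n)$. Let $\Lv(r,m)$ denote the level with
$$z=e^{-r},\qquad\rho=\tfrac14e^{-m/12},\qquad c=C/m,\qquad\pi=\mathcal N(0,I/n).$$
Its margin is $O(e^{-r+m/4})$. We use the levels $\Lv(2^j,2^j)$ for all $j\ge0$ with $2^j\le D$, in increasing order of $j$. They are followed by one \emph{final level} $\Lv(D+m-1,m)$, where $m\in\{1,2,4,\dots\}$ and $m\le1+D$.

Assume that the level preceding all of these has margin $O(1)$. A fine level with parameter $m$ then has margin $O(e^{-3m/4})$, and its predecessor has margin $O(e^{-3m/8})$. For the final level, the second claim holds because either $m=1$ or the predecessor has $2^j>D/2\ge(m-1)/2$. Hence (A)--(C) hold. For later use, note that (B) and (C) would hold even with $c=C/m^2$, and that the margin of the final level is
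\begin{equation}\label{eq:final}
w=O(e^{-3m/4}\,n/T).
\end{equation}

Define the nondecreasing sequence $\lambda_i=\log(\sqrt n/a_i)$, with $\lambda_i=\infty$ if $a_i=0$, and let
$$H(r)=\sum_i(r-\lambda_i)_+.$$
By \eqref{eq:diag}, the initial potential of $\Lv(r,m)$ is at most $n/2+H(r)$.

\begin{lemma}\label{lem:spectrum}
Let $\Lambda=1$ and $2\Psi\le n\le T$. Then
\begin{enumerate}
\item[(a)] $\sum_{j\ge0:\,2^j\le D}2^{-j}H(2^j)\le4n$;
\item[(b)] some $m\in\{1,2,4,\dots\}$ with $m\le1+D$ satisfies $H(D+m-1)\le4nm$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Psi>N\log2$, we have $n>N$, and so $Tg_n<n^{3/2}$. Equivalently,
\begin{equation}\label{eq:mean}
\frac1n\sum_{i\le n}\lambda_i>D.
\end{equation}
In particular $\lambda_i>D\ge0$ for all $i\ge n$. By Cauchy--Schwarz,
$$H(0)=\sum_{i\le n}\log_+\frac{a_i}{\sqrt n}\le\sum_{i\le n}\frac{a_i}{\sqrt n}\le S\le\frac n2.$$

(a) We have $H(2^j)\le H(0)+2^j\,\#\{i:\lambda_i<2^j\}$. The sum is therefore at most $2H(0)$ plus the number of pairs $(i,j)$ with $\lambda_i<2^j\le D$. In such a pair, $i<n$ and $Tg_i\ge Ta_i>n^{3/2}$, so $i\le N$. For $i\le N$, the inequality $n>N$ gives $D\le\log(T/N)$ and
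$$\log(2+\sqrt N/a_i)\le\log(2+e^{\lambda_i})\le2\max\{1,\lambda_i\}.$$
The number of pairs containing a given $i$ is thus at most
$$1+\left(\log_2\frac{D}{\max\{1,\lambda_i\}}\right)_+\le2+\frac{\gamma_i}{\log2}\le5\gamma_i.$$
Altogether the sum is at most $n+5\Psi\le4n$.

(b) If $\lambda_n\le2D$, put $L=\lambda_n-D$. By \eqref{eq:mean}, $H(D+L)=\sum_{i\le n}(\lambda_n-\lambda_i)\le nL$. If $\lambda_n>2D$, put $L=D$. Then fewer than $n$ terms of $H(2D)$ are nonzero, so $H(D+L)\le H(0)+2nL$. In both cases $0\le L\le D$ and $H(D+L)\le2n(1+L)$. Take the power of two with $m\le1+L<2m$ and use that $H$ is nondecreasing.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\El$, $\Lambda\ge0$ and $T$, there is a deterministic algorithm whose regret under $\ell_\Lambda$ is $O(\Psi(\El,\Lambda,T))$, for all $v\in\B$ and all sequences of contexts in $\El$.
\end{theorem}

\begin{proof}
If $\Psi\ge Ta_1$, always guess $-a_1$. This never overshoots and costs at most $2Ta_1$. Assume from now on that $\Psi<Ta_1$, which by \eqref{eq:psi} implies $\Psi\ge\Lambda$.

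If $3\Psi>\Lambda T$, run Algorithm~\ref{alg:main} with the coarse levels alone. Then $w_JT=O(\Psi)$, and the bound follows from Theorem~\ref{thm:potential} and Lemma~\ref{lem:coarse}.

Otherwise, normalize to $\Lambda=1$ and take $n=\lceil2\Psi\rceil\le3\Psi\le T$. Use the coarse levels, which end with margin $O(1)$, and then the fine levels, with the final level given by Lemma~\ref{lem:spectrum}(b). By Theorem~\ref{thm:potential}, Lemma~\ref{lem:coarse} and \eqref{eq:final}, the regret is at most
$$O(n)+\sum_{j\ge0:\,2^j\le D}\frac{C}{2^j}\Big(\frac n2+H(2^j)\Big)+\frac Cm\Big(\frac n2+H(D+m-1)\Big).$$
By Lemma~\ref{lem:spectrum} this is $O(n)=O(\Psi)$.
\end{proof}

\begin{corollary}\label{cor:both}
Let $\El=\B$, $T\ge d$ and $G=\log(2+\log(T/d))$. There is an algorithm that has total error $\sum_t|y_t-u_t|=O(\sqrt d)$ and makes $O(dG)$ overshoots. Its pricing regret is $O(\sqrt d+VdG)$, where $V=\max_t|u_t|\le1$.
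\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $\Lambda=1/(2G\sqrt d)$. Then $N=d$ and $\gamma_i=O(G)$, so $\Psi=O(\sqrt d)$. This bounds both the total error and $\Lambda$ times the number of overshoots. A sale loses $|y_t-u_t|$ in revenue, and an overshoot loses at most $V$.
\end{proof}

\subsubsection{Comparison with the Steiner potential}
The analysis in \cite{LPS} keeps a whole ball of radius $z$ around $v$ inside an inflated knowledge set, and it bounds each error by the width of the knowledge set. Our analysis differs in both respects. The comparator has to be within $z$ of $u_t$ only on average and along one context at a time. Its Euclidean spread can therefore be about $z\sqrt d$, and axes on which the prior is already below the resolution add nothing to the logarithmic term in \eqref{eq:diag}. Also, the tilts pay for the actual error, so the width is never needed. The analysis works even when much of the error comes from a few unlikely directions.

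\subsection{Polynomial time implementation}\label{sec:time}

The only nontrivial step is producing the reports. There are $O(\log(2T))$ levels. Each update multiplies a density by $e^{-\phi(X)}$, where $\phi$ is convex and $(1/z)$-Lipschitz. For each of our levels, the prior standard deviation of $X$ is at most $T^3z$. Indeed, a coarse level has $\beta_i\le a_1\le Tz$, and a fine level has $a_1\le T$ and $z\ge T^{-2}$.

In coordinates where the prior is standard, $\mu$ thus has density proportional to $\exp(-\|\theta\|^2/2-F(\theta))$, where $F$ is an explicit convex $T^4$-Lipschitz function. The second moment of this distribution and the densities of its one-dimensional marginals are at most $\mathrm{poly}(d,T)$, and an approximate mode can be found by convex minimization. The samplers of Lov\'asz and Vempala \cite{LV06,LV07} draw from such a log-concave density, to within total variation distance $\delta$, in time $\mathrm{poly}(d,T,1/\delta)$.

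All our levels have $1/\rho=O(T)$. By the tail bound in \eqref{eq:lc}, $\mathrm{poly}(T)$ samples then estimate the standard deviation, the mean and the quantile within the permitted slack. We may arrange that all reports of the run are valid with probability at least $1-1/T$. On that event Theorem~\ref{thm:upper} applies unchanged, even if the contexts are chosen adaptively.

Finally, truncate each guess to $[-a_1,2a_1]$. This preserves the feedback and does not raise the loss. Each round then costs at most $3a_1+\Lambda=O(\Psi)$, so the expected regret is also $O(\Psi)$.

\subsection{Optimality}\label{sec:lower}

We prove a lower bound for each term of \eqref{eq:psi}. Every construction uses a fixed sequence of contexts and a random $v$, so we may assume that the learner is deterministic. The first lemma explains the geometric mean.

\begin{lemma}\label{lem:gm}
For $1\le n\le\min\{d,T\}$, the minimax regret is at least $\frac12\min\{\Lambda n,\ Tg_n/\sqrt n\}$.
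\end{lemma}

\begin{proof}
Work in the first $n$ coordinates and let $A=\mathrm{diag}(a_1,\dots,a_n)$. There are orthonormal bases $(\xi_j)$ and $(f_j)$ with
$$A\xi_j\in g_nf_j+\mathrm{span}\{f_1,\dots,f_{j-1}\}.$$
This is the geometric mean decomposition \cite{JHL}, and we recall its proof. Since $g_n$ lies between the extreme singular values of $A$, some unit vector $\xi_1$ has $\|A\xi_1\|=g_n$. Put $f_1=A\xi_1/g_n$. The map $\xi_1^\perp\to f_1^\perp$ obtained by applying $A$ and projecting has determinant $\pm g_n^{n-1}$, so we can recurse on it.

Let $v=n^{-1/2}\sum_j\epsilon_jf_j$ with independent uniform signs $\epsilon_j$. In block $j$, show the context $A\xi_j\in\El$ for $\lfloor T/n\rfloor$ rounds. Any leftover rounds use the zero context. Condition on $\epsilon_1,\dots,\epsilon_{j-1}$, which determine everything before the block. The value in the block is equally likely to be one of two numbers $u^-<u^+$, at distance $2g_n/\sqrt n$.

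If the learner ever guesses above $u^-$ when the value is $u^-$, it pays $\Lambda$ in that case. If not, it receives the same feedback and makes the same guesses when the value is $u^+$. In that case it pays at least $2\lfloor T/n\rfloor g_n/\sqrt n\ge Tg_n/n^{3/2}$. Summing over the blocks gives the claim.
\end{proof}

Next we need a version of the lower bound of \cite{KL} that tracks the length of the initial interval.

\begin{lemma}\label{lem:oned}
Let $\Lambda=1$, and let $u$ be uniform on $[0,b]$ with $0<b\le1$. The expected loss $L$ of any learner that makes $\tau\ge1$ guesses for $u$ satisfies
$$L\ge\frac14\log\left(2+\frac{\log\tau}{\log(2+1/b)}\right)-O(1).$$
\end{lemma}

\begin{proof}
We may assume $\tau\ge2$ and $L<\infty$. Let phase $i\ge0$ end at round $\tau_i=2^{2^i}$, and let $M_i$ be the expected number of overshoots in it. Then $\sum_iM_i\le L$. Compare the feedback of phase $i$ with independent bits that indicate an overshoot with probability $1/\tau_i$. Entropy is at most cross-entropy, so this feedback has at most
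$$2^iM_i+\tau_i\log_2\frac{1}{1-1/\tau_i}\le2^iM_i+2$$
bits of entropy.

Suppose $\tau_j\le\tau$. Some round $t\le\tau_j$ has $\E|u-y_t|\le L/\tau_j$. A real random variable $Y$ has differential entropy at most $\log_2(2e\,\E|Y|)$ bits. Since $y_t$ is a function of the first $\tau_j$ answers, their mutual information with $u$ is at least $\log_2b-\log_2(2eL/\tau_j)$. With $Q=\log_2(2e(1+L)/b)$, we get
$$\sum_{i\le j}2^{i-j}M_i\ge1-2^{-j}(Q+2j+2).$$
Sum this over the integers $j$ with $\log_2Q\le j\le\log_2\log_2\tau$. The left sides add up to at most $2L$, and the subtracted terms add up to at most $10$. Therefore
$$2L\ge\log_2\frac{\log_2\tau}{Q}-11,$$
which also holds if there is no such $j$. To finish, use $Q=O((1+L)\log(2+1/b))$, $\log_2(1+L)\le2L$ and $L\ge0$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\El$, $\Lambda\ge0$ and $T$, every randomized learner has expected regret $\Omega(\Psi(\El,\Lambda,T))$ under $\ell_\Lambda$, for some $v\in\B$ and some fixed sequence of contexts in $\El$.
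\end{theorem}

\begin{proof}
Let $R$ be the minimax regret. First show $a_ie_i$ once for each $i\le\min\{d,T\}$, with $v_i=\pm a_i/S$ for independent uniform signs. The expected error in round $i$ is at least $a_i^2/S$, so $R\ge S$.

Lemma~\ref{lem:gm} with $n=1$ gives $R\ge\frac12\min\{\Lambda,Ta_1\}$. This finishes the proof if $N=0$. Otherwise normalize to $\Lambda=1$. Lemma~\ref{lem:gm} with $n=N$ gives $R\ge N/2$.

For $i\le N$, let $b_i=\min\{1,a_i/\sqrt N\}$ and draw $v_i$ independently and uniformly from $[0,b_i/a_i]$. Set the other coordinates to zero, so that $v\in\B$. Show each $a_ie_i$ for a block of $\lfloor T/N\rfloor$ rounds. Conditioned on the other coordinates, block $i$ is an instance of Lemma~\ref{lem:oned}. We have $\log(2+1/b_i)\le2\log(2+\sqrt N/a_i)$ and $\log\lfloor T/N\rfloor\ge\log(T/N)-\log2$. The block therefore costs at least $\gamma_i/4-O(1)$, and
$$R\ge\frac14\sum_{i\le N}\gamma_i-O(N).$$
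Together with $R\ge N/2$, this gives $R=\Omega(\sum_{i\le N}\gamma_i)$.
\end{proof}

\begin{remark}
Both bounds of Corollary~\ref{cor:both} are optimal. Taking $\Lambda=0$ shows that error $\Omega(\sqrt d)$ is unavoidable. Taking $\Lambda=1/\sqrt d$ gives $\Psi=\Omega(G\sqrt d)$. Hence a learner whose expected error is always at most $K\sqrt d$ makes at least $(\Omega(G)-K)d$ overshoots in expectation on some instance.
\end{remark}

Under the pricing loss an overshoot costs $u_t$, so a lower bound needs values that are bounded away from zero. We spend one axis to arrange this.

\begin{corollary}\label{cor:pricing}
If $a_1=a_2=1$, the minimax regret under the pricing loss is $\Theta(\Psi(\El,1,T))$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, let $\El'$ have semi-axes $a_2,a_3,\dots$, and mark its quantities with primes. Given an instance $(v',x_t')$ on $\El'$, put
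$$v=\tfrac1{\sqrt2}(1,v')\in\B,\qquad x_t=\tfrac1{\sqrt2}(1,x_t'/2)\in\El.$$
Then $u_t=\frac12+\frac14u_t'\in[\frac14,\frac34]$. We may assume that prices are at most $1$. A price $y_t=\frac12+\frac14y_t'$ receives the same feedback as the guess $y_t'$, and its pricing loss is at least $\ell_1(y_t',u_t')/16$. By Theorem~\ref{thm:lower}, the pricing regret is $\Omega(\Psi')$.

It remains to check that $\Psi=O(\Psi')$. Clearly $S\le\sqrt2S'$. Since $g_{2n}\le g_n'\le g_n$, we have $1\le N'\le N\le2N'+1$. The sequence $\gamma_i$ is nonincreasing, $\gamma_1=\gamma_2$, and $\gamma_i'\ge\gamma_{i+1}$ for $i\le N'$. Thus $\sum_{i\le N}\gamma_i\le3\sum_{i\le N'}\gamma_i\le6\sum_{i\le N'}\gamma_i'$.
\end{proof}

\section{Pricing with an Unknown Ellipsoid}\label{sec:adapt}

We now return to the model of \cite{LPS}, where the learner knows only $T$ and that $v,x_t\in\B$. We take $\Lambda=1$ and $w_0=2$. No coarse levels are needed.

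\subsection{Strategy for adapting to the spectrum}

The fine levels have isotropic priors. They depend on the ellipsoid only through two numbers, the budget $n$ and the parameter $m$ of the final level.

We find $n$ by doubling. The regret cannot be observed, but our bound on it can be computed from the contexts. For the current $n$, define
$$H_t(r)=\min\Big\{-\tfrac12\log\det(n\Sigma):\ 0\prec\Sigma\preceq I/n,\ \ x_\tau^\top\Sigma x_\tau\le e^{-2r}\text{ for all }\tau\le t\Big\}.$$
By \eqref{eq:gauss}, a level $\Lv(r,m)$ that is used only up to round $t$ has a comparator with initial potential at most $n/2+H_t(r)$. Moreover, $H_t(r)\le H(r)$ for the function $H$ of any ellipsoid containing the contexts, because the covariance used in \eqref{eq:diag} is feasible.

Restarting for each value of $m$ would lose more than a constant factor. Instead we keep all possible final levels as \emph{candidates} and follow the most cautious one. An overshoot then counts as progress for every candidate, so one good candidate can pay for all such overshoots. The others pay only for error, which allows their weights to be summable.

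Precisely, candidate $m$ is the level $\Lv(D+m-1,m)$ with its weight reduced to $C/m^2$. Its \emph{quote} is $\hat u-w$ when it is sharp and $q$ when it is diffuse. To \emph{lower} a candidate means to tilt it by $-1/(2\sigma)$ when it is sharp, and to cut it in direction $-1$ when it is diffuse.

\begin{algorithm}[H]
\caption{\sc Adaptive Entropy Potential for Pricing}\label{alg:adapt}
\begin{algorithmic}
\For{epochs $n=1,2,4,\dots$}
\State If $n>T$, guess $-1$ in all remaining rounds and stop
\State Set $D=\log(T/n)$ and create fresh levels $\Lv(2^j,2^j)$ for $j\ge0$ with $2^j\le D$
\State Create a fresh candidate for each $m\in\{1,2,4,\dots\}$ with $m\le1+D$
\For{each remaining round $t$}
\State Read $x_t$ and discard every candidate $m$ with $H_t(D+m-1)>4nm$
\If{no candidate is left, or $\sum_j2^{-j}H_t(2^j)>4n$}
\State End the epoch, leaving round $t$ to the next one
\EndIf
\State Let the \emph{leader} be the remaining candidate with the lowest quote
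\State Play one round of Algorithm~\ref{alg:main}, with the leader as the final level
\State If that round lowered the leader, lower all other remaining candidates
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm stops once round $T$ has been played.

\subsection{Analysis of the adaptive algorithm}

\begin{theorem}\label{thm:adapt}
For all $v,x_1,\dots,x_T\in\B$, and for every centered ellipsoid $\El$ containing the contexts, the regret of Algorithm~\ref{alg:adapt} under $\ell_1$ is $O(1+\Psi(\El,1,T))$. The same bound therefore holds under the pricing loss.
\end{theorem}

Fix an epoch with $n\le T$ in which at least one round is played. For each level and each candidate, use the comparator that attains $H_t$ at the last round $t$ played with that level or candidate present. The tests in the algorithm ensure that the levels $\Lv(2^j,2^j)$ have total weighted initial potential $O(n)$. They also ensure that candidate $m$ has initial potential at most $5nm$.

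\begin{lemma}\label{lem:lowered}
The leader is lowered in $O(n)$ rounds of the epoch.
\end{lemma}

\begin{proof}
In such a round $u_t$ is below the quote of the leader, and hence below every quote. By Lemmas~\ref{lem:cut} and~\ref{lem:tilt}(b), the potential of each remaining candidate $m$ falls by at least $\frac12\log(1/\rho)\ge m/24$.

Take a candidate $m$ that is present in the last round played in the epoch, and so in all of its rounds. Its potential can rise only through the tilt of Lemma~\ref{lem:tilt}(a). By \eqref{eq:final}, each rise is at most
$$2w/c=O(m^2e^{-3m/4}\,n/T)=O(n/T).$$
The potential stays nonnegative, so the number of rounds in question is at most $24(5nm+O(n))/m=O(n)$.
\end{proof}

\begin{lemma}\label{lem:epoch}
The total loss of the epoch is $O(n)$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the weighted sum of the potentials of all levels and candidates. A discarded candidate keeps its last value. Since $m$ runs over powers of two, initially
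$$\Phi\le O(n)+\sum_m\frac{C}{m^2}\cdot5nm=O(n).$$
Now follow the proof of Theorem~\ref{thm:potential}. The leader satisfies (B) and (C), and the levels before it satisfy (A)--(C). Condition (A) for the final level was used only to pay the penalty in rounds where that level is lowered. Lowering the other candidates only decreases $\Phi$. By \eqref{eq:final}, the loss of each round is therefore at most the decrease of $\Phi$, plus $O(n/T)$, plus $1$ if the leader is lowered. Sum over the rounds and apply Lemma~\ref{lem:lowered}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
An epoch with $n\le T$ costs $O(n)$ by Lemma~\ref{lem:epoch}. An epoch with $n>T$ costs at most $2T$ and is the last one.

Suppose $2\Psi(\El,1,T)\le n\le T$. By Lemma~\ref{lem:spectrum} and the inequality $H_t\le H$, one candidate is never discarded and the test on the sum never fails. Such an epoch also lasts until round $T$. Every epoch that is started therefore has $n\le1+4\Psi(\El,1,T)$, and the bounds on their costs form a geometric series.
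\end{proof}

\begin{remark}
Algorithm~\ref{alg:adapt} also has a polynomial time implementation. The reports are computed as in Section~\ref{sec:time}. The number $H_t(r)$ is the value of a convex determinant maximization problem \cite{VBW}, and any estimate in $[H_t(r)-1,H_t(r)]$ changes only the constants above.
\end{remark}

\begin{remark}
For small penalties, the coarse levels use the axes of $\El$ in their priors. We do not know whether the bound $O(\Psi)$ can be attained in that range without knowing the ellipsoid.
\end{remark}

\end{document}
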